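# Approximately-isometric diffusion maps in subquadratic time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Diffusion Maps (DM) method represents a dataset by vectors whose Euclidean distances are diffusion distances. Salhov, Bermanis, Wolf and Averbuch showed how to approximate this representation so that every pairwise distance is correct up to a prescribed error $\mu$. For $n$ data points, their construction and its successors evaluate all $n^2$ entries of the kernel.

In this paper, we obtain the same accuracy in subquadratic time, with high probability, for every dataset in $\mathbb R^m$ and every width of the Gaussian kernel. Let $\eta$ be the ratio between $\mu$ and the radius of the exact embedding. One variant of our algorithm takes $mn^{3/2+o(1)}\eta^{-4}$ operations, and another takes $mn^{1.173+o(1)}e^{O(1/\sqrt\eta)}$ operations. Both embed the data in dimension $O(\eta^{-2}\log n)$. We also prove that, at a fixed accuracy, computing the embedding has exactly the same complexity exponent as estimating the degrees of the data points within a constant factor.

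**Keywords:** Dimensionality reduction; Diffusion maps; Diffusion distance; Distance preservation; Kernel density estimation

## 1. Introduction

Kernel methods describe a dataset through the affinities between its data points. In the Diffusion Maps (DM) method [7], the affinities define a random walk, and two data points are close when the walks that start from them have similar distributions. The resulting diffusion distances are Euclidean. However, each coordinate vector that realizes them involves a whole row of an $n\times n$ kernel, which makes them expensive to obtain for large datasets.

Salhov, Bermanis, Wolf and Averbuch [20] introduced the $\mu$IDM algorithm, which replaces the spectral decomposition of the kernel by a dictionary of data points. Their main result [20, Theorem 5.1] states that all the diffusion distances are preserved up to an error $\mu$. For $n$ data points in $\mathbb R^m$ and a dictionary of size $s$, the cost is $O(mn^2+n^2s^2+ns^3)$, and $s$ can be as large as $n$. In [20, Section 8], they pose the problem of removing the need for all the pairwise distances.

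Later dictionary methods [4,5] improve the linear algebra, and bounds for the best possible dictionaries are given in [18]. Gilbert and O'Neill [11] multiply the diffusion kernel by a random matrix. These approaches assume access to the vectors that are being compressed, so their application to DM remains at least quadratic. Landmark diffusion [22] is faster, but it changes the diffusion operator and is analyzed under a manifold sampling model. The cost of the fast Gauss transform [12] grows exponentially with $m$.

Another line of work uses kernel density estimation. The data structure of Charikar, Kapralov, Nouri and Siminelakis [6] estimates all the row sums of a Gaussian kernel in $mn^{1.173+o(1)}$ operations. Density estimation has been applied to sampling and sparsifying kernel graphs [3,16] and to multiplying the kernel by nonnegative vectors [2,21]. A random projection requires more: the vectors are signed, and the product has to be accurate in every row. For signed vectors, the algorithm in [13] has exponent $1.89$, assumes that the kernel entries sum to $O(n)$, and bounds the error over all the rows together. To our knowledge, no earlier method gives the guarantee of [20] in subquadratic time for arbitrary data.

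In this paper we give such a method. Let $R$ be the radius of the DM embedding, let $\eta=\mu/R$, and let $q_{\min}\ge1$ be the smallest degree. Theorem 5.1 provides a map that preserves all the diffusion distances up to $\mu$ in

$$
m\,n^{o(1)}\cdot\min\Big\{\,n^{3/2}\eta^{-4},\quad n^{1.173}(\mu q_{\min})^{-4},\quad n^{1.173}e^{O(1/\sqrt\eta)}\Big\}
$$

operations. It makes no assumption about a manifold, a spectral decay or the sparsity of the kernel. The exponent $1.173$ enters only through the estimation of the degrees. Theorem 6.1 shows that this dependence is necessary: the exponent can be lowered for one problem if and only if it can be lowered for the other.

The paper is organized as follows. Section 2 fixes the setting. Section 3 approximates the degrees and samples the coordinates of DM. Section 4 gives two sparse representations of the diffusion geometry. Section 5 presents the algorithm and analyzes its accuracy, dimension and cost. Section 6 proves the converse reduction. Sections 7 and 8 discuss the results and the remaining questions.

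## 2. Problem formulation

Let $M$ be a list of $n$ data points in $\mathbb R^m$. Repetitions are allowed and are treated as different data points. The notion of accuracy is taken from [20].

**Definition 2.1** *($\mu$-isometric maps).* Two maps $\Phi$ and $\widehat\Phi$ from $M$ into Euclidean spaces are *$\mu$-isometric* if
$$\big|\,\|\widehat\Phi(x)-\widehat\Phi(y)\|-\|\Phi(x)-\Phi(y)\|\,\big|\le\mu\qquad\text{for all }x,y\in M .$$

We count operations on real numbers, including elementary functions, rounding, and draws of uniform and Gaussian variables. Logarithms are natural, and $n$ exceeds an absolute constant. An event holds *with high probability* (w.h.p.) if its probability is at least $1-n^{-c}$, where the constant $c$ can be prescribed by adjusting the other constants. Thus, polynomially many such events hold together w.h.p.

### 2.1. Diffusion map

The kernel of DM is $e^{-\|x-z\|^2/\varepsilon}$. By rescaling the data we take $\varepsilon=1$, and we write
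$$k(x,z)\triangleq e^{-\|x-z\|^2},\qquad q(x)\triangleq\sum_{z\in M}k(x,z)\in[1,n].$$
Let $K$ be the kernel matrix, let $Q$ be the diagonal matrix of the degrees $q(x)$, and let $A=Q^{-1/2}KQ^{-1/2}=\phi\Sigma\phi^T$. The DM embedding in [20] consists of the rows of $Q^{-1/2}\phi\Sigma$. Multiplying by the orthogonal matrix $\phi^T$ does not change their geometry, so we work with

$$
\Phi(x)\triangleq\Big(\frac{k(x,z)}{q(x)\sqrt{q(z)}}\Big)_{z\in M},\qquad R\triangleq\max_{x\in M}\|\Phi(x)\|. \tag{2.1}
$$

The spectrum of $A$ lies in $[0,1]$. Hence, $\|\Phi(x)\|^2=(A^2)_{xx}/q(x)\le A_{xx}/q(x)=q(x)^{-2}$. Together with the coordinate $z=x$, this gives

$$
q(x)^{-3/2}\le\|\Phi(x)\|\le q(x)^{-1},\qquad q_{\min}^{-3/2}\le R\le q_{\min}^{-1}. \tag{2.2}
$$

A constant map is $2R$-isometric to $\Phi$, so the error is meaningful only in comparison with $R$. We assume that $0<\mu\le R$ and put $\eta\triangleq\mu/R$. The algorithm is not given $R$.

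### 2.2. Degree estimation

**Definition 2.2** *(Degree exponent).* A number $\alpha\ge1$ is a *degree exponent* if there are a constant $C_0$ and a randomized algorithm with the following property. For every $m$ and every list of $n$ points in $\mathbb R^m$, it takes $mn^{\alpha+o(1)}$ operations and returns, for each $x$, a number that lies in $[q(x),C_0q(x)]$ with probability at least $2/3$.

By taking medians of $O(\log n)$ runs, all these numbers are correct w.h.p. We always use the degree algorithm in this form. The next result is [6, Theorem 2] at constant accuracy, in the formulation of [21, Section 1].

**Theorem 2.1** *([6]).* *A list of $n$ points in $\mathbb R^m$ can be preprocessed in $mn^{1.173+o(1)}$ operations so that a query $x$ takes $mn^{0.173+o(1)}$ operations and returns, w.h.p., a number between $f$ and $2f+1/n$, where $f=\frac1n\sum_zk(x,z)$.*

Since $q(x)\ge1$, it follows that $1.173$ is a degree exponent, with $C_0=3$. In Sections 3–5, $\alpha\le3/2$ is any degree exponent.

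## 3. Diffusion maps with approximate degrees

Let $1/n\le\delta\le1/10$, and suppose that $|\widetilde q(x)-q(x)|\le\delta q(x)$ for all $x\in M$. Define $\widetilde\Phi$ and $\widetilde R$ by Eq. (2.1) with $\widetilde q$ in place of $q$. Each coordinate changes by a factor in $[(1+\delta)^{-3/2},(1-\delta)^{-3/2}]\subseteq[1-2\delta,1+2\delta]$. Therefore,

$$
\|\widetilde\Phi(x)-\Phi(x)\|\le2\delta R,\qquad 0.8R\le\widetilde R\le1.2R,\qquad \widetilde R\ge\widetilde q_{\min}^{-3/2}, \tag{3.1}
$$

where the last inequality again comes from the coordinate $z=x$.

**Proposition 3.1.** *W.h.p., such degrees $\widetilde q$ and a number $\rho\in[3\widetilde R,9\widetilde R]$ are computed in $mn^{\alpha+o(1)}\delta^{-2}$ operations.*

The proof uses Lemmas 3.2 and 3.3. They sample kernel entries with one random threshold per column, shared by all the rows. Such thresholds are standard in weighted sampling [10], and the descent of a tree by density estimates appears in [3,16]. Here, the descent may only ask for the degrees of a single list, so the query points contribute to each other's estimates. The second condition in Eq. (3.2) controls this contribution.

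**Lemma 3.2.** *Let $X$ and $Z$ be lists of at most $n$ points in $\mathbb R^m$. Suppose that numbers $w_z\in(0,1]$ and $\theta_x$ are given such that*

$$
\sum_{z\in Z}w_zk(x,z)\le\theta_x,\qquad \sum_{y\in X}k(x,y)\le\theta_x,\qquad x\in X. \tag{3.2}
$$

*Let $u_z$, $z\in Z$, be independent and uniform in $(0,1]$. W.h.p., there are $O(n\log n)$ pairs $(x,z)$ with $u_z\le w_zk(x,z)/\theta_x$, and they are all listed in $mn^{\alpha+o(1)}$ operations.*

**Proof.** Since $\theta_x\ge k(x,x)=1$, a point with $u_z>w_z$ belongs to no required pair, and it is discarded. W.h.p., only $O(\log n)$ points have $u_z\le1/n$. They are tested directly against all of $X$. Let $Z'$ consist of the remaining points. Put $c_z=\lceil3C_0w_z/u_z\rceil\le4C_0w_z/u_z$ for $z\in Z'$, and $c_z=0$ otherwise.

The variables $c_z$ are independent, $c_z\le4C_0n$ and $\mathbb Ec_z\le4C_0w_z\log n$. By Eq. (3.2) and the Chernoff bound, w.h.p.,

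$$
\sum_zc_z=O(n\log n),\qquad \sum_z\min\{1,c_zk(x,z)/\theta_x\}=O(\log n)\quad\text{for all }x\in X. \tag{3.3}
$$

Arrange $Z'$ as the leaves of a balanced binary tree. Each node $v$ receives a list $X_v\subseteq X$, and the root receives $X$. At $v$, run the degree algorithm on $X_v$ together with $c_z$ copies of each leaf $z$ under $v$. The degree of $x\in X_v$ in this list lies between $S_v(x)$ and $S_v(x)+\theta_x$, where
$$S_v(x)=\sum_{z\text{ under }v}c_zk(x,z).$$
We say that $x$ *survives* at $v$ if its estimated degree exceeds $2C_0\theta_x$. The survivors are passed to both children. At a leaf $z$, the pair $(x,z)$ is tested directly for each survivor $x$.

If $(x,z)$ is a required pair and $z$ is under $v$, then $S_v(x)\ge c_zk(x,z)\ge3C_0\theta_x$. Thus $x$ survives, and no pair is missed. Conversely, if $x$ survives at $v$, then its degree exceeds $2\theta_x$, so $S_v(x)>\theta_x$. The leaves under $v$ then contribute at least $1$ to the second sum in Eq. (3.3). Hence, each $x$ survives at $O(\log n)$ nodes of a level, and at $O(\log n)$ leaves.

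The lists on one level therefore have total length $O(n\log n)$. There are $O(\log n)$ levels and $\alpha\ge1$, which gives the stated cost. □

**Lemma 3.3.** *Let $\widetilde q$ and $\rho\ge3\widetilde R$ be given, and put $a(x,z)\triangleq\widetilde\Phi(x)_z^2/\rho^2$. Let $u_z$, $z\in M$, be independent and uniform in $(0,1]$. W.h.p., there are $O(n\log^2n)$ pairs with $u_z\le a(x,z)$, and they are all listed in $mn^{\alpha+o(1)}$ operations.*

**Proof.** Choose unit vectors $\xi_x$, $x\in M$, in dimension $O(\log^3n)$, such that $\|\xi_x-\xi_y\|^2\ge2-1/\log(2n)$ for $x\ne y$. By Hoeffding's inequality, normalized random sign vectors have this property w.h.p.

For each power of two $r$ with $1\le r\le2n$, consider the class $X_r=\{x: r\le\widetilde q(x)/\widetilde q_{\min}<2r\}$. Lift the points by
$$x'=(\sqrt2\,x,\sqrt{\log r}\,\xi_x),\quad x\in X_r,\qquad z''=(\sqrt2\,z,0),\quad z\in M.$$
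Then $k(x',z'')=k(x,z)^2/r$, whereas $k(x',y')\le e\,k(x,y)^2/r^2$ for $x\neq y$. Set
$$w_z=\widetilde q_{\min}/\widetilde q(z),\qquad \theta_x=\rho^2\,\widetilde q(x)^2\,\widetilde q_{\min}/r .$$
We have $w_zk(x',z'')/\theta_x=a(x,z)$ and $\sum_za(x,z)\le\widetilde R^2/\rho^2\le1$. This is the first condition in Eq. (3.2).

For the second condition, $\widetilde q(y)<2r\widetilde q_{\min}$ on $X_r$ implies
$$\sum_{y\in X_r}k(x,y)^2\le2r\,\widetilde q_{\min}\,\widetilde q(x)^2\|\widetilde\Phi(x)\|^2\le\tfrac29r^2\theta_x .$$
By Eq. (3.1), $\theta_x/9\ge r\widetilde R^2\widetilde q_{\min}^{\,3}\ge1$. Therefore,
$$\sum_{y\in X_r}k(x',y')\le1+\tfrac{2e}9\theta_x\le\tfrac{1+2e}9\theta_x\le\theta_x .$$
Apply Lemma 3.2 to each of the $O(\log n)$ lifted classes, with the same thresholds $u_z$. □

**Proof of Proposition 3.1.** Obtain $\theta_x\in[q(x),C_0q(x)]$ from the degree algorithm, and apply Lemma 3.2 with $X=Z=M$ and $w_z=1$. The number of listed pairs $(x,\cdot)$ is a sum of independent Bernoulli variables, and its mean is $q(x)/\theta_x\ge1/C_0$. Let $\widetilde q(x)$ be $\theta_x$ times the average of this number over $O(\delta^{-2}\log n)$ repetitions. By the Chernoff bound, it has the required accuracy.

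To find $\rho$, start from $\rho=4\ge3\widetilde R$. In Lemma 3.3, the number of listed pairs $(x,\cdot)$ has mean $\|\widetilde\Phi(x)\|^2/\rho^2$. Averaging $O(\log n)$ repetitions and maximizing over $x$ estimates $\widetilde R^2/\rho^2$ within $1/200$.

If the estimate is at most $1/50$, then $\widetilde R^2/\rho^2\le1/40$. In this case $\rho/2\ge3\widetilde R$, so we halve $\rho$ and repeat. Otherwise, $\widetilde R^2/\rho^2\ge3/200$, so $\rho\le9\widetilde R$ and we stop. Since $\widetilde R\ge0.8n^{-3/2}$, there are $O(\log n)$ rounds. □

## 4. Sparse representations that preserve the diffusion geometry

The map $\widetilde\Phi$ has $n^2$ coordinates in total. This section replaces it by two objects that can be multiplied quickly by a random matrix. Throughout the section, $\widetilde q$ and $\rho$ are as in Proposition 3.1.

### 4.1. A sparse factorization of the kernel

Put $\Gamma\triangleq\exp(\log^{9/10}n)=n^{o(1)}$.

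**Lemma 4.1.** *In $O(mn\Gamma)$ expected operations, one can draw matrices $U$ and $V$, each with $n$ rows and at most $n\Gamma$ nonzero entries in expectation, such that $\Xi=UV^T$ satisfies*
$$|\mathbb E\,\Xi_{xz}-k(x,z)|\le n^{-3},\qquad \mathbb E\,\Xi_{xz}^2\le\Gamma\,\big(k(x,z)+1/n\big),\qquad x,z\in M.$$

The proof appears in Appendix A. Define
$$\chi\triangleq\min\big\{\sqrt n,\ (12/(\rho\,\widetilde q_{\min}))^2\big\}.$$
By Eqs. (2.2) and (3.1), $1\le\chi=O(\min\{\sqrt n,(Rq_{\min})^{-2}\})$.

**Definition 4.1** *(Factored map).* Let $\bar K$ be the average of $T=\lceil24\Gamma\chi\delta^{-2}\rceil$ independent copies of $\Xi$. The *factored map* is
$$\bar\Phi(x)\triangleq\Big(\frac{\bar K_{xz}}{\widetilde q(x)\sqrt{\widetilde q(z)}}\Big)_{z\in M}.$$

**Proposition 4.2.** *For each $x\in M$, we have $\|\bar\Phi(x)-\widetilde\Phi(x)\|\le\delta\widetilde R$ with probability at least $3/4$.*

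**Proof.** By Lemma 4.1, $\mathbb E(\bar K_{xz}-k(x,z))^2\le n^{-6}+(\Gamma/T)(k(x,z)+1/n)$. By Eq. (3.1), $\widetilde q(x)^{-2}\widetilde q(z)^{-1}\le\widetilde R^2$. Summation over $z$ gives
$$\mathbb E\|\bar\Phi(x)-\widetilde\Phi(x)\|^2\le\Big(n^{-5}+\frac\Gamma T\Big)\widetilde R^2+\frac\Gamma T\,\sigma,\qquad \sigma=\sum_z\frac{k(x,z)}{\widetilde q(x)^2\widetilde q(z)} .$$
We bound $\sigma$ in two ways:
$$\sigma\le\widetilde q_{\min}^{-3/2}\,\|\widetilde\Phi(x)\|_1\le\sqrt n\,\widetilde R^2,\qquad \sigma\le\frac{q(x)}{\widetilde q(x)^2\widetilde q_{\min}}\le\frac2{\widetilde q_{\min}^{\,2}}\le2\Big(\frac{9}{\rho\,\widetilde q_{\min}}\Big)^2\widetilde R^2 .$$
Hence $\sigma\le2\chi\widetilde R^2$, and the expectation is at most $(n^{-5}+3\Gamma\chi/T)\widetilde R^2\le\delta^2\widetilde R^2/4$. Markov's inequality completes the proof. □

### 4.2. Sampling the coordinates with a window

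The second representation keeps a few coordinates of each vector $\widetilde\Phi(x)$. Different data points sample the same coordinate at different rates, and the usual reweighting of the samples then distorts their distance. We reduce this distortion with a slowly varying window on the logarithmic scale. The principle, that a wide profile on this scale barely changes under a dilation, also underlies the embezzling states of van Dam and Hayden [8].

Let $L=2\pi/\sqrt\delta$. Let $h(\tau)=\sqrt{2/L}\,\sin(\pi\tau/L)$ for $\tau\in[0,L]$, and $h(\tau)=0$ elsewhere. Then $\|h\|_{2}=1$ and $\|h'\|_{2}=\pi/L$.

**Definition 4.2** *(Sampled map).* Let $T'=\lceil Ce^L\delta^{-2}\log n\rceil$, where $C$ is a sufficiently large constant. Let $u_{z,i}$, for $z\in M$ and $1\le i\le T'$, be independent and uniform in $(0,1]$. The *sampled map* $F:M\to\mathbb R^{nT'}$ is
$$F(x)_{z,i}\triangleq\frac{\widetilde\Phi(x)_z}{\sqrt{T'u_{z,i}}}\;h\Big(\log\frac{a(x,z)}{u_{z,i}}\Big).$$

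A coordinate is nonzero only if $u_{z,i}\le a(x,z)$. Thus, $F$ is computed by $T'$ applications of Lemma 3.3.

**Proposition 4.3.** *W.h.p., $F$ and $\widetilde\Phi$ are $2\delta\widetilde R$-isometric.*

**Proof.** Fix $x,y\in M$, and put $Y=\|F(x)-F(y)\|^2$ and $D=\|\widetilde\Phi(x)-\widetilde\Phi(y)\|\le2\widetilde R$. Fix $z$, and write $b_1=\widetilde\Phi(x)_z$, $b_2=\widetilde\Phi(y)_z$ and $\zeta=2\log(b_2/b_1)$. Since $a(x,z)\le1$ and $a(y,z)\le1$, both windows are supported in $0<u\le1$. The substitution $\tau=\log(a(x,z)/u)$ shows that the contribution of $z$ to $\mathbb EY$ is
$$\|b_1h-b_2h(\cdot+\zeta)\|_2^2=(b_1-b_2)^2+b_1b_2\,\|h-h(\cdot+\zeta)\|_2^2 .$$
We have $\|h-h(\cdot+\zeta)\|_2\le\pi|\zeta|/L$. The inequality between the geometric and the logarithmic means gives $b_1b_2\log^2(b_2/b_1)\le(b_1-b_2)^2$. So the last term is at most $(4\pi^2/L^2)(b_1-b_2)^2=\delta(b_1-b_2)^2$. Summing over $z$, we get

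$$
D\le\sqrt{\mathbb EY}\le\sqrt{1+\delta}\,D\le D+\delta\widetilde R. \tag{4.1}
$$

On the support of the window, $a(x,z)/u\le e^L$, and $0\le h\le1$. Hence, all the coordinates of $F$ lie in $[0,\sqrt b]$, where $b=\rho^2e^L/T'$. Thus $Y$ is a sum of independent variables in $[0,b]$. By Bernstein's inequality, with probability at least $1-2e^{-\lambda}$,
$$|Y-\mathbb EY|\le\sqrt{2b\lambda\,\mathbb EY}+b\lambda .$$
This implies $|\sqrt Y-\sqrt{\mathbb EY}|\le3\sqrt{b\lambda}$. Indeed, we divide by $\sqrt{\mathbb EY}$ if $\mathbb EY\ge b\lambda$, and otherwise we use $|\sqrt Y-\sqrt{\mathbb EY}|^2\le|Y-\mathbb EY|$.

Take $\lambda$ to be a large multiple of $\log n$. Since $\rho\le9\widetilde R$, the choice of $T'$ gives $3\sqrt{b\lambda}\le\delta\widetilde R$. Eq. (4.1) and a union bound over the pairs complete the proof. □

## 5. The $\mu$-isometric construction

Algorithm 5.1 applies a random projection to one of the representations from Section 4. Then, it performs a dictionary scan in the spirit of [20,4] on the short projected vectors. The selection rule in its linear variant is the metric median of Nemirovsky and Yudin [17].

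We use the Johnson–Lindenstrauss lemma [14] in its Gaussian form. Let $0<\gamma<1/2$, and let $G$ have $d=O(\gamma^{-2}\log n)$ rows and independent $N(0,1/d)$ entries. Then, w.h.p., $G$ preserves the norms of any $n^{O(1)}$ fixed vectors within a factor $1\pm\gamma$.

---

**Algorithm 5.1: Subquadratic $\mu$-isometric DM.**

**Input:** data points $M\subset\mathbb R^m$ and an error bound $\mu$.
**Output:** coordinates $\widehat\Phi(x)$, $x\in M$.

1. Apply Proposition 3.1 with $\delta=1/10$, and set $\widehat\eta\leftarrow\mu/\rho$.
2. If $\widehat\eta\le n^{-1/2}$, compute $\Psi\leftarrow\Phi$ from Eq. (2.1) and go to Step 5.
3. Recompute $\widetilde q$ and $\rho$ with $\delta=\widehat\eta/400$. Let $G$ be an independent Gaussian projection with $\gamma=\widehat\eta/16$.
4. Use one of the following variants.
   - *Linear variant.* Draw $I=O(\log n)$ independent factored maps $\bar\Phi_i$, and compute the candidates $G\bar\Phi_i(x)$. For each $x$, let $\Psi(x)$ be a candidate that minimizes the radius of a ball around it containing more than half of the $I$ candidates of $x$.
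   - *Sampling variant.* If $e^L\le n$, compute $F$ and set $\Psi\leftarrow GF$. Otherwise, compute $\Psi\leftarrow G\Phi$ directly.
5. Start from an empty dictionary $S$ and scan $M$. Add $x$ to $S$ if the distance from $\Psi(x)$ to $\operatorname{span}\Psi(S)$ exceeds $\mu/4$.
6. Output the coordinates $\widehat\Phi(x)$ of the orthogonal projection of $\Psi(x)$ onto $\operatorname{span}\Psi(S)$, in an orthonormal basis.

---

In the linear variant, a draw of $\bar\Phi_i$ is abandoned and replaced by zero if its cost or its number of nonzero factor entries exceeds $40$ times the bound on the corresponding expectation. This happens with probability at most $1/20$.

**Theorem 5.1.** *Let $\alpha\le3/2$ be a degree exponent, for example $\alpha=1.173$. Let $M$ be any list of $n$ points in $\mathbb R^m$, let $0<\mu\le R$, and put $\eta=\mu/R$. W.h.p., the following statements hold.*

1. *In both variants, $\widehat\Phi$ is $\mu$-isometric to the DM embedding $\Phi$, and its dimension is $O(\eta^{-2}\log n)$.*
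2. *In the linear variant, the dimension is also $O(s_*\log(2/\eta))$, where $s_*$ is the least dimension of a linear subspace that is within distance $\mu/16$ of every $\Phi(x)$.*
3. *The linear variant takes $mn^{o(1)}\min\{n^{3/2}\eta^{-4},\,n^\alpha(\mu q_{\min})^{-4}\}$ operations. The sampling variant takes $mn^{\alpha+o(1)}e^{O(1/\sqrt\eta)}$ operations.*

The three statements are proved in Sections 5.1–5.3. Step 1 gives $2.4R\le\rho\le10.8R$. Therefore, $\eta/11\le\widehat\eta\le\eta/2$, and in Step 3 we have $1/n\le\delta\le\eta/800$.

### 5.1. Distance accuracy

Lemma 5.2 is the counterpart of [20, Lemma 5.3]. It shows that the linear variant approximates the position of each data point, and not only its distances.

**Lemma 5.2.** *In the linear variant, w.h.p., $\|\Psi(x)-G\Phi(x)\|\le\mu/32$ for all $x\in M$.*

**Proof.** Call $i$ *good* for $x$ if $\|\bar\Phi_i(x)-\widetilde\Phi(x)\|\le\delta\widetilde R$. By Proposition 4.2, the indices are good independently, each with probability at least $3/4-1/20$. W.h.p., every $x$ has more than $I/2$ good indices.

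The matrix $G$ is independent of the maps $\bar\Phi_i$. Hence, w.h.p., every good candidate lies within $2\delta\widetilde R$ of $G\widetilde\Phi(x)$, and $\|G\widetilde\Phi(x)-G\Phi(x)\|\le4\delta R$ by Eq. (3.1).

The ball of radius $4\delta\widetilde R$ around a good candidate contains all the good candidates. So the ball selected in Step 4 has radius at most $4\delta\widetilde R$. It contains more than half of the candidates, and therefore a good one. Consequently,
$$\|\Psi(x)-G\Phi(x)\|\le6\delta\widetilde R+4\delta R\le12\delta R\le\mu/32 .\qquad\square$$

**Proof of Theorem 5.1(1).** We first show that $\Psi$ and $\Phi$ are $\mu/4$-isometric. This is trivial when $\Psi=\Phi$. Otherwise, note that $G$ changes the length of a fixed vector of norm at most $3R$ by at most $3\gamma R\le\mu/8$. In particular, $G\Phi$ and $\Phi$ are $\mu/8$-isometric.

In the linear variant, Lemma 5.2 adds an error of at most $\mu/16$. In the sampling variant, Proposition 4.3 and Eq. (3.1) show that $F$ and $\Phi$ are $7\delta R$-isometric, where $7\delta R\le\mu/8$. The application of $G$ to the differences $F(x)-F(y)$ adds at most $\mu/8$.

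The span in Step 5 only grows, so each $\Psi(x)$ is within $\mu/4$ of the final span. Step 6 therefore changes each distance by at most $\mu/2$, and the total error is less than $\mu$. The dimension is at most $d=O(\eta^{-2}\log n)$, or at most $n\le\widehat\eta^{-2}$ if Step 2 applies. □

### 5.2. A bound for the dictionary size

The membership test of $\mu$IDM places every $\Phi(x)$ within half of its tolerance from the span of the embedded dictionary. Thus, $s_*$ is at most the size of the dictionary that $\mu$IDM constructs with tolerance $\mu/8$, in any scanning order. Statement (2) says that the linear variant loses at most a factor $O(\log(2/\eta))$ against that size.

The gain can be much larger. If the data points are mutually far apart and $\mu=1/2$, then the vectors $\Phi(x)$ are nearly orthonormal. In this case $\mu$IDM has dimension $n$, while $\widehat\Phi$ has dimension $O(\log n)$.

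The following determinant argument is standard for greedy dictionaries; see [9].

**Proof of Theorem 5.1(2).** Let $E$ be a subspace that attains $s_*$, and note that $s_*\ge1$. W.h.p., $G$ preserves within a factor $1\pm\gamma$ the norms of the vectors $\Phi(x)$ and of their components orthogonal to $E$. By Lemma 5.2, each $\Psi(x)$ has norm at most $2R$ and lies within $\mu/8$ of $GE$. If Step 2 applies, the same holds with $G$ equal to the identity.

Let $j=|S|$ and $\beta=\mu^2/16$, and assume that $j\ge2s_*$. By Step 5, the Gram matrix of $\Psi(S)$ has determinant at least $\beta^j$. Its trace is at most $4jR^2$. By the Eckart–Young theorem, its $j-s_*$ smallest eigenvalues sum to at most $j\mu^2/64=j\beta/4$. The inequality of arithmetic and geometric means, applied to the two groups of eigenvalues, gives
$$\beta^j\le(4jR^2/s_*)^{s_*}(\beta/2)^{j-s_*}.$$
Equivalently, $2^{j/s_*-1}\le64\,(j/s_*)\,\eta^{-2}$. Hence $j/s_*=O(\log(2/\eta))$. □

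### 5.3. Computational complexity

**Table 5.1.** Cost of Algorithm 5.1 when $\Phi$ is not computed directly.

| Stage | Operations |
|---|---|
| Degrees and radius | $mn^{\alpha+o(1)}\eta^{-2}$ |
| Step 4, linear variant | $mn^{1+o(1)}\chi\,\eta^{-4}$ |
| Step 4, sampling variant | $mn^{\alpha+o(1)}e^{O(1/\sqrt\eta)}$ |
| Dictionary and projection | $O(n\eta^{-4}\log^2n)$ |

**Proof of Theorem 5.1(3).** The first row of Table 5.1 is Proposition 3.1.

For the second row, let $\widetilde Q$ be the diagonal matrix of the approximate degrees. For each of the $IT$ copies of $\Xi$, we compute $\widetilde Q^{-1}U(V^T(\widetilde Q^{-1/2}G^T))$ from right to left. This takes $O(d)$ operations per nonzero entry and per data point. Including the draws, the cost is $IT(m+d)n^{1+o(1)}$. The selection of the candidates takes $O(nI^2d)$ operations.

For the third row, Lemma 3.3 is applied $T'=e^{O(1/\sqrt\eta)}\log n$ times. This number is polynomial in $n$ because $e^L\le n$, so all the applications succeed w.h.p. The product $GF$ takes $O(T'nd\log^2n)$ operations. The last row is the cost $O(nd^2)$ of the Gram–Schmidt process and the projections.

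The bound with exponent $3/2$ now follows from $\chi\le\sqrt n$. Since $Rq_{\min}\le1$, we also have
$$\eta^{-4}\le\chi\eta^{-4}=O\big((Rq_{\min})^2(\mu q_{\min})^{-4}\big)=O\big((\mu q_{\min})^{-4}\big),$$
which gives the second bound for the linear variant.

It remains to consider the direct computations. If Step 2 applies, then $n=O(\eta^{-2})$, and the remaining cost is $O(mn^2+n^3)=O(mn\eta^{-4})$. If $e^L>n$ in the sampling variant, then computing $G\Phi$ takes $O((m+d)n^2)=O((m+d)ne^L)$ operations. Both costs are within the stated bounds. □

## 6. Optimality of the exponent

Theorem 5.1 derives an accurate embedding from crude degrees. Conversely, even a crude embedding yields such degrees.

**Theorem 6.1.** *Let $\alpha\ge1$. Suppose that an algorithm takes $mn^{\alpha+o(1)}$ operations on every list of $n$ points in $\mathbb R^m$, and with probability at least $2/3$ outputs the coordinates of a map that is $\frac1{20}$-isometric to its DM embedding. Then $\alpha$ is a degree exponent.*

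**Proof.** We first construct a test for isolated points. Let $S$ be a list with degrees $q_S$. Add a distant point $o$ such that $\sum_{z\in S}k(o,z)\le10^{-4}$, and let $\Phi$ be the DM embedding of the extended list. By Eqs. (2.1) and (2.2), for $x\in S$,
$$0.999\le\|\Phi(o)\|^2\le1,\qquad 0\le\langle\Phi(x),\Phi(o)\rangle\le2\cdot10^{-4}.$$
If $q_S(x)\le1.1$, then $\|\Phi(x)\|^2\ge0.75$, so $\|\Phi(x)-\Phi(o)\|\ge1.32$. If $q_S(x)\ge2$, then $\|\Phi(x)\|^2\le1/4$, so $\|\Phi(x)-\Phi(o)\|\le1.12$. Declare $x$ *isolated* if its computed distance from $o$ exceeds $1.22$. Whenever the embedding algorithm succeeds, this test separates the two cases.

Now, let $M$ be given. For each power of two $g$ with $1\le g\le200n$, assign the data points independently and uniformly to $g$ groups, and apply the test to every nonempty group. Let $S$ be the group of $x$. Then $q_S(x)-1$ is a sum of independent variables in $[0,1]$, with mean $\nu=(q(x)-1)/g$ and variance at most $\nu$.

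If $\nu\le1/100$, then $q_S(x)\le1.1$ with probability at least $0.9$, by Markov's inequality. If $\nu\ge20$, then $q_S(x)\ge2$ with probability at least $0.9$, by Chebyshev's inequality. In either case, the test gives the corresponding answer with probability at least $0.6$, and the majority of $O(\log n)$ repetitions gives it w.h.p.

Let $g(x)$ be the smallest $g$ for which the majority declares $x$ isolated. W.h.p., it exists and $(q(x)-1)/20<g(x)\le200q(x)$. Hence,
$$q(x)\le21g(x)\le4200\,q(x).$$
Each of the $O(\log^2n)$ partitions produces lists of total length at most $2n$. Since $\alpha\ge1$, the cost is $mn^{\alpha+o(1)}$. □

**Corollary 6.2.** *For $1\le\alpha\le3/2$, if one of the following tasks can be performed on all datasets in $mn^{\alpha+o(1)}$ operations, then so can the others:*

1. *estimating all the degrees within a constant factor;*
2. *computing a map that is $\frac1{20}$-isometric to DM;*
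3. *computing a map that is $(R/\log n)$-isometric to DM.*

**Proof.** Task 3 includes Task 2 for large $n$, since $R\le1$. Task 2 yields Task 1 by Theorem 6.1. Given Task 1, compute $\rho$ as in Step 1 and run the sampling variant with $\mu=\rho/(11\log n)\le R/\log n$. Then $e^{O(1/\sqrt\eta)}=e^{O(\sqrt{\log n})}=n^{o(1)}$. □

## 7. Discussion and conclusions

The pairwise accuracy of $\mu$IDM can be reached without evaluating the whole kernel. For every fixed $c<1/8$, the linear variant is subquadratic whenever $\mu\ge n^{-c}R$. The cost drops to $mn^{1.173+o(1)}$ whenever $R/\mu=o(\log^2n)$ or $\mu\ge n^{-o(1)}/q_{\min}$. Any faster algorithm for crude degrees lowers this exponent, and by Corollary 6.2 a lower exponent would in turn give such an algorithm.

Two properties of $\mu$IDM are given up. Algorithm 5.1 is randomized, and it does not preserve the distances within its dictionary exactly. In addition, the results are asymptotic and assume exact arithmetic. The factors hidden in $n^{o(1)}$ are large, and we make no claim about practical running times.

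## 8. Future work

**Dependence on the accuracy:** We do not know whether the cost $mn^{\alpha+o(1)}\eta^{-O(1)}$ is attainable for all datasets. Theorem 5.1 attains it when $Rq_{\min}\ge n^{-o(1)}$.

**Longer diffusion times:** As in [20], we considered one step of the random walk. The radius of the embedding can shrink considerably after many steps, and accuracy relative to that smaller radius needs a further argument.

## Appendix A. Proof of Lemma 4.1

Sparse random features for kernels were introduced as random binning in [19] and extended to weighted bins in [15]. The use of several low-dimensional projections follows the hashing scheme of Andoni and Indyk [1]. We construct features in a low dimension, multiply them over the projections, and correct the bias that the projections cause.

The notation in this appendix is local. Put
$$\ell=\log n,\qquad B=\lceil\ell^{1/4}\rceil,\qquad t=2\lceil\ell^{7/8}\rceil,\qquad \Lambda=Bt/2\ge\ell^{9/8},\qquad S=4\sqrt\ell .$$
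The letter $H$ denotes factors of size $\exp(O(\ell^{7/8}\log\ell))$, which may change from line to line. Each of them is at most $\Gamma$ for large $n$.

**Step 1: Features in $\mathbb R^t$.** For $a\in\mathbb R^t$, let $g_a(\omega)=(2/\pi)^{t/2}e^{-2\|\omega-a\|^2}\le1$ be the density of $N(a,I/4)$. On $\mathbb R^t\times(0,\infty)$, define
$$f_a(\omega,y)=\pi^{-1/4}e^{\tau/2-\tau^2/2},\qquad \tau=\log\big(g_a(\omega)/y\big).$$
Then $0\le f_a\le\pi^{-1/4}e^{1/8}\le1$.

Let $a,b\in\mathbb R^t$, $v=\|a-b\|^2$ and $c=(a+b)/2$. We have $\sqrt{g_ag_b}=e^{-v/2}g_c$. Under the density $g_c$, the variable $\zeta=\log(g_a/g_b)=4\langle\omega-c,a-b\rangle$ is $N(0,4v)$. Integrating first in $y$ gives
$$\iint f_af_b\,dy\,d\omega=\int\sqrt{g_ag_b}\;e^{-\zeta^2/4}\,d\omega=\frac{e^{-v/2}}{\sqrt{1+2v}}\triangleq\lambda(v).$$

Let $f_a^\circ$ equal $f_a$ where $\|\omega-a\|\le S$ and $\tau\ge-S$, and zero elsewhere. Under the probability density $f_a^2$, the variable $\omega$ is $N(a,I/4)$ and $\tau$ is $N(0,1/2)$. Since $\mathbb Ee^{\|\omega-a\|^2}=2^{t/2}$,
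$$\|f_a-f_a^\circ\|_2^2\le(2^{t/2}+1)e^{-S^2}\le n^{-14}.$$

Take a Poisson process of unit intensity on $\mathbb R^t\times(0,\infty)$, and let $N(a,b)$ be the sum of $f_a^\circ f_b^\circ$ over its points. By Campbell's formulas, its mean is $\iint f_a^\circ f_b^\circ$ and its variance is $\iint(f_a^\circ f_b^\circ)^2\le\lambda(v)$. Therefore,

$$
\lambda(v)-2n^{-7}\le\mathbb EN(a,b)\le\lambda(v),\qquad \mathbb EN(a,b)^2\le2\lambda(v). \tag{A.1}
$$

**Step 2: A product over projections.** Let $A_1,\dots,A_B$ be independent $t\times m$ matrices with independent $N(0,1/(Bt))$ entries. Fix $x,z\in M$, and put $u=\|x-z\|^2$ and $v_j=\|A_j(x-z)\|^2$. With $2B$ independent Poisson processes, define
$$W=\prod_{j=1}^B(1+2v_j)\,N_{j,1}(A_jx,A_jz)\,N_{j,2}(A_jx,A_jz).$$
Note that $(1+2v)\lambda(v)^2=e^{-v}$. By Eq. (A.1), conditionally on the projections, the mean of $W$ differs from $\prod_je^{-v_j}$ by at most $4Bn^{-7}\prod_j(1+2v_j)$. Its conditional second moment is at most $4^B\prod_j(1+2v_j)e^{-v_j}$.

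The $v_j$ are independent gamma variables with shape $t/2$ and scale $u/\Lambda$, and they vanish if $u=0$. Hence,
$$\mathbb Ev_j=u/B,\qquad \mathbb Ee^{-v_j}=(1+u/\Lambda)^{-t/2},\qquad \mathbb Ev_je^{-v_j}\le\tfrac t2\,\mathbb Ee^{-v_j}.$$
With $P(u)=(1+u/\Lambda)^{-\Lambda}$, we obtain

$$
|\mathbb EW-P(u)|\le4Bn^{-7}(1+2u/B)^B,\qquad \mathbb EW^2\le(4+4t)^BP(u)\le HP(u). \tag{A.2}
$$

**Step 3: Correction of the bias.** Since $\Lambda$ is an integer, the function
$$\psi(u)=e^{-u}(1+u/\Lambda)^\Lambda=\sum_{j\ge0}\psi_ju^j$$
is entire, and $P(u)\psi(u)=e^{-u}=k(x,z)$. Put $u_0=10\ell$ and $J=\lceil3\ell\rceil$. For complex $|w|\le1/2$, we have $|\log(1+w)-w|\le|w|^2$. Thus $|\psi|\le\exp(16u_0^2/\Lambda)\le H$ on the circle of radius $4u_0$, and Cauchy's estimate gives $|\psi_j|\le H(4u_0)^{-j}$.

Let $\xi$ be an independent standard Gaussian vector in $\mathbb R^m$, and define
$$Y=\sum_{j=0}^J\psi_j\,\frac{\langle\xi,x-z\rangle^{2j}}{(2j-1)!!},\qquad \Xi_{xz}\triangleq WY .$$
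The $j$-th fraction has mean $u^j$. Its $L^2$ norm is at most $(2u)^j$, because $(4j-1)!!\le4^j((2j-1)!!)^2$. Consequently,

$$
\mathbb EY^2\le H\max\{1,u/u_0\}^{2J},\qquad |\mathbb EY-\psi(u)|\le H4^{-J}\le Hn^{-4}\quad\text{if }u\le u_0. \tag{A.3}
$$

Suppose that $u\le u_0$. Then $P(u)\le e^{-u+u^2/\Lambda}\le He^{-u}$ and $(1+2u/B)^B\le H$. Since $W$ and $Y$ are independent, Eqs. (A.2) and (A.3) give
$$|\mathbb E\,\Xi_{xz}-k(x,z)|\le Hn^{-4},\qquad \mathbb E\,\Xi_{xz}^2\le Hk(x,z).$$

Suppose that $u>u_0$. The function $P(u)u^{2J}$ is nonincreasing on $[u_0,\infty)$, because $2J/u+2J/\Lambda\le1$ there. Hence,
$$\mathbb E\,\Xi_{xz}^2\le HP(u_0)\le Hn^{-10}.$$
Since $k(x,z)\le n^{-10}$, the bias is at most $Hn^{-5}$. In both cases, the two estimates of the lemma follow.

**Step 4: Factorization and cost.** The same projections, Poisson processes and vector $\xi$ are used for all the pairs. Each factor of $\Xi_{xz}$ is an inner product between a vector that depends on $x$ and a vector that depends on $z$:

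- The factor $N(a,b)$ is the inner product of the values of $f_a^\circ$ and $f_b^\circ$ at the Poisson points. The support of $f_a^\circ$ has measure at most $\int e^Sg_a=e^S$, which bounds the expected number of nonzero values.
- The factor $1+2\|a-b\|^2$ is the inner product of $(1+2\|a\|^2,\,2,\,-4a)$ and $(1,\,\|b\|^2,\,b)$ in dimension $t+2$.
- The factor $Y$ is a polynomial of degree at most $2J$ in $\langle\xi,z\rangle$, with coefficients that depend on $\langle\xi,x\rangle$. So it is an inner product in dimension $2J+1$.

Let the rows of $U$ and $V$ be the tensor products of these vectors. By independence, the expected number of nonzero entries in a row is at most $(2J+1)(t+2)^Be^{2BS}\le H$.

To evaluate $f_a^\circ$, enumerate the at most $(2S+2)^t\le H$ cubes of the unit grid that meet $a+[-S,S]^t$. When a cube $\mathcal C$ is first visited, generate and store the Poisson points in $\mathcal C\times(0,e^S]$. These sets cover the support of $f_a^\circ$, and each contains $e^S$ points in expectation. The cubes and the column indices are kept in search trees. The projections take $O(mBt)$ operations per data point. The total expected cost is therefore at most $mnH$. □
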